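\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\avg}{avg}

\title[Sharp bounds for sub-Weibull random tensors]{Sharp Worst-Case Tail and Moment Bounds for Euclidean Functions of Sub-Weibull Random Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

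\begin{document}

\begin{abstract}
Let $X$ be the tensor product of $d$ independent random vectors in $\R^n$ whose coordinates are independent, centered, of unit variance and sub-Weibull of index $\alpha\in(0,2]$. We bound the probability that $\|AX\|$ deviates from $\|A\|_{HS}$ by $t$, for all $n$, $d$ and $t$, in terms of the operator and Hilbert--Schmidt norms of $A$. For every value of these parameters, an example attains the bound up to constants in the exponent. The constants depend only on $\alpha$ and on the sub-Weibull norm. We also determine the worst-case growth of the moments of $\|AX\|$ for every prescribed sequence of singular values. The proofs combine a partial trace inequality with a martingale argument in which the directions carrying heavy tails are adaptively damped.
\end{abstract}

\maketitle

\section{Introduction}

If a random vector $x$ has independent standardized sub-gaussian coordinates, then $\|Ax\|$ stays within a few multiples of $\|A\|_{op}$ of its $L^2$ norm $\|A\|_{HS}$ with high probability \cite{RV}. Vershynin \cite{Ver} found an analogue of this fact for \textbf{simple random tensors}
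\[
X=x_1\otimes\cdots\otimes x_d ,
\]
whose factors are independent vectors of this kind in $\R^n$. Write $f(X)=\|AX\|$, $\rho=\|A\|_{HS}$ and $L=\|A\|_{op}$. He proved that $|f(X)-\rho|\ge t$ has probability at most $2\exp(-ct^2/(dn^{d-1}L^2))$ when $t\le 2Ln^{d/2}$. The constant $c$ does not depend on $d$, so the estimate remains useful when the degree grows with the dimension.

\subsection{Heavy tails}
Zhao \cite{Zhao} considered coordinates with tails of order $\exp(-ct^\alpha)$, $\alpha\in[1,2]$. The main result there, Theorem 6.1, states that
\begin{equation}\label{eq:zhao}
\PP(|f(X)-\rho|\ge t)\le 2\exp\Big(-c\min\Big(\frac{t^2}{dn^{d-1}L^2},\frac{t^\alpha}{d^{\alpha/2}n^{(d-1)\alpha/2}L^\alpha}\Big)\Big)+\PP(\mathcal E^c).
\end{equation}
The exceptional probability is estimated by $2d\exp(-cn^{\alpha/2})$ for $d$ below an unspecified threshold. Because of this term the bound does not tend to zero as $t\to\infty$. It also makes no use of the size of $\rho$, although a projection of rank one behaves very differently from the identity. Our aim is to find the optimal inequality in all the parameters.

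\subsection{New results}
Let $\alpha\in(0,2]$, and let all coordinates of the factors be independent, centered, of unit variance and of $\psi_\alpha$ norm at most $K$. Constants $c,C>0$ depend only on $\alpha$ and $K$.

Factor the stable rank $r=\rho^2/L^2\in[1,n^d]$ as unevenly as possible:
\begin{equation}\label{eq:profile}
r=r_1\cdots r_d,\qquad r_k=\min\big(n,\max(1,rn^{k-d})\big).
\end{equation}
Thus all but at most one of the $r_k$ equal $1$ or $n$. Put $\ell=2\log(1+t/\rho)$ and
\begin{equation}\label{eq:rate}
\cI(t)=\ell+\min\Big\{\sum_{k=1}^d\min\big(r_ky_k^2,(r_ky_k)^{\alpha/2}\big):\ y_k\ge0,\ \prod_{k=1}^d(1+y_k)\ge e^{\ell}\Big\}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, says that for all $n$, $d$ and $t\ge 0$,
\begin{equation}\label{eq:main}
\PP(|f(X)-\rho|\ge t)\le 2\exp(-c\,\cI(t)).
\end{equation}
Conversely, suppose that $K$ exceeds a constant $K_\alpha$. For every $n,d,L,\rho,t$ we exhibit a tensor and an operator, with $\|A\|_{HS}=\rho$ and $\|A\|_{op}\le L$, for which the probability is at least $\exp(-C(1+\cI(t)))$.

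Taking the worst value of $\rho$ gives the optimal form of \eqref{eq:zhao} (Corollary~\ref{cor:lip}). With $s=t/(Ln^{d/2})$, the exponent is
\begin{equation}\label{eq:J}
\cJ(s)=\begin{cases}
\min\big(ns^2/d,\ (ns^2)^{\alpha/2}\big), & 0\le s\le 1,\\[2pt]
\log(2s)+\min\big(n\log^2(2s)/d,\ n^{\alpha/2}\log(2s)\big), & 1<s\le e^d,\\[2pt]
d\,n^{\alpha/2}s^{\alpha/d}, & s>e^d .
\end{cases}
\end{equation}
In particular, for $t\le Ln^{d/2}$ both the factor $d^{\alpha/2}$ and the exceptional term can be deleted from \eqref{eq:zhao}, for every $d$ and every $\alpha\in(0,2]$.

Our second result takes all the singular values $\sigma_1\ge\dots\ge\sigma_{n^d}\ge0$ of $A$ into account. Let
\begin{equation}\label{eq:M}
M(u)=\sum_{k=0}^d u^{2k/\alpha}\Big(1+\frac un\Big)^{d-k}\Lambda_k,\qquad \Lambda_k=\sum_{i\le n^{d-k}}\sigma_i^2 .
\end{equation}
Theorem~\ref{thm:spec} shows that $\|f(X)^2\|_{L^p}\le16M(Cp)$ for all $p\ge2$. For one fixed coordinate distribution and a diagonal operator with the given singular values, the left side is at least $\frac12M(cp)$.

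\subsection{Related results}
Sambale \cite{Sam} studied convex Lipschitz functions of sub-Weibull tensors with explicit dependence on $d$. For $\alpha\in[1,2]$ and a bounded range of $t$, his exponent is the second term in \eqref{eq:zhao} divided by $\log n$. Hu \cite{Hu} obtained sharp convex concentration for symmetric tensors $x^{\otimes d}$ with sub-gaussian coordinates.

For Euclidean functions and all $t$, the closest results are those of Bamberger, Krahmer and Ward \cite[Theorem 2.1]{BKW} for $\alpha=2$, and of Dai and Wang \cite[Theorem 2]{DW} for $\alpha\le1$. The former also use $\|A\|_{HS}$, and the latter allow sparse coordinates. In both, the constant in the exponent depends on $d$ in an unspecified way. For fixed $d$, the dense case of the Dai--Wang bound is equivalent to \eqref{eq:J}. The middle regime of \eqref{eq:J} is visible only when $d$ grows.

Two-sided moment estimates for an individual chaos, in terms of partition norms, are due to Lata{\l}a \cite{Lat}, Kolesko and Lata{\l}a \cite{KL}, and recently Meller \cite{Mel}; see also \cite{BKW,GSS}. Their constants again depend on the degree. Our results are of a different kind: they are sharp over classes of operators, uniformly in the degree.

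\subsection{Our approach}
As in \cite{Ver,Zhao}, we reveal the factors one at a time and apply a Hanson--Wright inequality at each step. Those papers follow the trace of the successive contractions of $A^*A$. We follow their Schatten norms of an order $q$ near $1$. A partial trace inequality bounds each such norm by a quadratic form in the next factor. The gap in Jensen's inequality between the orders $1$ and $q$ then gives a drift which pays for the variance of that form. The partial trace inequality belongs to the circle of ideas of Carlen and Lieb \cite{CL}, King \cite{King}, and Devetak, Junge, King and Ruskai \cite{DJKR}, and we claim no novelty for it.

For large deviations the quadratic form may have a few very large eigenvalues, on which a heavy-tailed coordinate does too much damage. We \textbf{damp} the next factor in those directions. At the end we expand $X$ according to the number of damped directions used. Terms that use few of them are controlled by the damped process, and the other terms have small Euclidean norm.

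\subsection{Organization}
Section 2 fixes notation and studies the rate function. Section 3 contains the estimate for one factor, and Section 4 the two matrix inequalities. The martingale arguments are in Section 5. Section 6 proves the main results and their optimality.

\section{The Probabilistic Setting}

Throughout, $\alpha\in(0,2]$ and $\beta=\alpha/2$. Unnumbered constants may change from line to line. We write $|\cdot|$ for the Euclidean norm.

\begin{definition}[Sub-Weibull Tensors]
Let $\|Y\|_{\psi_\alpha}=\inf\{a>0:\E\exp(|Y/a|^\alpha)\le2\}$. We say that $X=x_1\otimes\cdots\otimes x_d$ is \emph{of class $(\alpha,K)$} if the $nd$ coordinates $x_{k,i}$ are independent, with $\E x_{k,i}=0$, $\E x_{k,i}^2=1$ and $\|x_{k,i}\|_{\psi_\alpha}\le K$. We set $\xi_k=x_k/\sqrt n$ and $\cF_k=\sigma(x_1,\dots,x_k)$.
\end{definition}

\begin{remark}
Our examples use two laws: the uniform law on $\{-1,1\}$, and the law $\nu_\alpha$ with density proportional to $\exp(-|x/a_\alpha|^\alpha)$, where $a_\alpha$ makes the variance one. Let $K_\alpha$ be the larger of their $\psi_\alpha$ norms. If $Y\sim\nu_\alpha$, then $|Y/a_\alpha|^\alpha$ has the Gamma law of shape $1/\alpha$, and
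\begin{equation}\label{eq:nutail}
\PP(Y^2\ge u)\ge\exp(-Cu^\beta),\qquad u\ge1 .
\end{equation}
\end{remark}

\begin{definition}[Euclidean Functions]
A \emph{Euclidean function with parameters $(L,\rho)$} is a function $f(z)=\|Az\|_{\mathcal H}$, where $A$ is a nonzero linear map from $\R^{n^d}$ to a Hilbert space $\mathcal H$ and $\|A\|_{op}\le L\le\rho=\|A\|_{HS}$.
\end{definition}

\begin{remark}
One can always take $L=\|A\|_{op}$, the Lipschitz constant of $f$. We have $\rho^2=\E f(X)^2$ and $\rho\le Ln^{d/2}$.
\end{remark}

\begin{definition}[The Rate Function]
With $r_k$ as in \eqref{eq:profile}, let $\varphi_k(y)=\min(r_ky^2,(r_ky)^\beta)$ and
\[
\Phi(\ell)=\min\Big\{\sum_k\varphi_k(y_k):\ y_k\ge0,\ \sum_k\log(1+y_k)\ge\ell\Big\},
\]
so that $\cI(t)=\ell+\Phi(\ell)$. Given $(y_k)$, an index $k$ is \emph{light} if $\varphi_k(y_k)=r_ky_k^2$, and \emph{heavy} otherwise. For $u>0$ let
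\[
H(u)=\sum_kh_k(u),\qquad h_k(u)=\begin{cases}u/r_k,&u\le r_k^\beta,\\ 1+\log(u^{1/\beta}/r_k),&u>r_k^\beta.\end{cases}
\]
\end{definition}

The function $H$ will describe the growth of moments. The next lemma converts it into $\Phi$.

\begin{lemma}\label{lem:dual}
For $\ell\ge6$ we have $\Phi(\ell)\le C\sup_{u>0}u(\ell-3-H(u))$.
\end{lemma}

\begin{proof}
Put $\ell'=\ell-3\ge3$. If $(y_k)$ is admissible for $\ell'$, then $(41y_k)$ is admissible for $\ell$. Indeed, if some $y_k\ge1$, then $1+41y_k\ge e^3(1+y_k)$. Otherwise $1+41y_k\ge(1+y_k)^2$ for all $k$, and $2\ell'\ge\ell$. Hence $\Phi(\ell)\le41^2\Phi(\ell')$.

Each $h_k$ is increasing and left-continuous, and tends to $0$ at $0$ and to $\infty$ at $\infty$. Inspecting the two branches gives
\begin{equation}\label{eq:hprop}
\tfrac12\min(h_k(u),1)\le h_k(u)-h_k(u/2)\le C,\qquad \varphi_k(e^{h_k(u)}-1)\le4u\min(h_k(u),1).
\end{equation}
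(When $u=ar_k^\beta$ with $1<a\le2$, the difference is at least $1+\log a-a/2\ge1/2$.)

Let $u$ be the largest number with $H(u)\le\ell'$. Put $\delta=\ell'-H(u)$ and $m=\sum_k\min(h_k(u),1)$. Then $m+\delta\ge1$, since either some $h_k(u)\ge1$ or $m=H(u)$. Start from $\lambda_k=h_k(u)$, and replace these values one at a time by $h_k(2u)$ until $\sum_k\lambda_k\ge\ell'$. This is possible because $H(2u)>\ell'$, and it ends with $\sum_k\lambda_k\le\ell'+C$. Taking $y_k=e^{\lambda_k}-1$, we get from \eqref{eq:hprop}
\[
\Phi(\ell')\le8u\sum_k\min(\lambda_k,1)\le8u(m+\delta+C)\le Cu(m+\delta).
\]
On the other hand, \eqref{eq:hprop} gives $\frac u2(\ell'-H(u/2))\ge\frac u2(\delta+\frac m2)$.
\end{proof}

\section{Moments of Quadratic Forms}

Let $\tau$ denote the normalized trace, so that $\tau(I)=1$ in every dimension. Let $\xi$ be one of the $\xi_k$. For a Hermitian $n\times n$ matrix $S$ put
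\[
\Delta=\xi^*S\xi-\tau(S),\qquad v=v(S)=\tau(S^2)/n,\qquad b=b(S)=\|S\|_{op}/n .
\]
Then $\E\Delta=0$ and $b^2\le v$. We use the sub-Weibull Hanson--Wright inequality
\begin{equation}\label{eq:HW}
\PP(|\Delta|\ge u)\le2\exp\big(-c\min(u^2/v,(u/b)^\beta)\big),\qquad u>0 .
\end{equation}
For real symmetric $S$, this is proved in \cite{RV} for $\alpha=2$, in \cite{GSS} for $\alpha\le1$, and in \cite{Sam} for all $\alpha\in(0,2]$. The Hermitian case follows on replacing $S$ by its entrywise real part, which leaves $\Delta$ unchanged and increases neither $v$ nor $b$.

By \eqref{eq:HW}, $|\Delta|$ is stochastically dominated by $C(\sqrt{vY}+bY^{1/\beta})$, where $Y-\log2$ is a standard exponential variable. For $S=I$ this gives
\begin{equation}\label{eq:norm}
\big\||x_k|^2\big\|_{L^p}\le C(n+p^{1/\beta}),\qquad p\ge2 .
\end{equation}

\begin{lemma}\label{lem:step}
There are constants $c_0,C_0>0$ such that, whenever $p\ge2$, $b\le c_0p^{-1/\beta}$ and $0\le\delta\le2$,
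\[
\E(1-\delta+\Delta)_+^p\le\exp\big(-p\delta/4+C_0p^2v\big).
\]
\end{lemma}

\begin{proof}
Taylor's formula gives $|1+y|^p\le1+py+p^2y^2(1+|y|)^p$. Hence
\[
\E|1+\Delta|^p\le1+p^2\|\Delta\|_{L^4}^2\big(\E(1+|\Delta|)^{2p}\big)^{1/2}.
\]
The stochastic domination shows that $\|\Delta\|_{L^4}^2\le Cv$. Since $\log(1+y)\le\min(y,y^\beta/\beta)$ for $y\ge0$,
\[
2p\log\big(1+C\sqrt{vY}+CbY^{1/\beta}\big)\le Cp\sqrt{vY}+Cpb^\beta Y\le Cp^2v+Y/2
\]
if $c_0$ is small enough. Thus $\E(1+|\Delta|)^{2p}\le3e^{Cp^2v}$, and so
\[
\E|1+\Delta|^p\le1+Cp^2ve^{Cp^2v}\le e^{2Cp^2v}.
\]
Now let $a=1-\delta/4\in[1/2,1]$. Then $(1-\delta+\Delta)_+\le a|1+\Delta/a|$. Halve $c_0$ and apply the last bound to $S/a$.
\end{proof}

\begin{remark}
The lemma replaces the moment generating function of $\Delta$, which need not exist when $\alpha<2$. All our upper bounds use only that the factors are independent, isotropic and satisfy \eqref{eq:HW}.
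\end{remark}

\section{Geometry of Tensor Contractions}

This section is deterministic. For a positive semidefinite matrix $Q$ and $q>0$ write $\|Q\|_q=\tau(Q^q)^{1/q}$. This quantity is nondecreasing in $q$, and satisfies the triangle inequality when $q\ge1$. If $Q$ acts on $\CC^n\otimes\CC^m$ and $z\in\CC^n$, define
\[
Q[z]=(z\otimes I)^*Q(z\otimes I),\qquad T_q(Q)=\big(\tau_2(Q^q)\big)^{1/q},
\]
where $\tau_2$ is the normalized partial trace over $\CC^m$. These are positive semidefinite matrices of sizes $m$ and $n$. Directly from the definitions,
\begin{equation}\label{eq:basic}
\|Q[z]\|_{op}\le|z|^2\|Q\|_{op},\qquad\|T_q(Q)\|_{op}\le\|Q\|_{op},\qquad\|T_q(Q)\|_q=\|Q\|_q .
\end{equation}

\begin{lemma}[Contraction Inequality]\label{lem:contr}
If $q\ge1$, then $\|Q[z]\|_q\le z^*T_q(Q)z$ for all $z\in\CC^n$. If $1/2\le q\le1$, the reverse inequality holds.
\end{lemma}

\begin{proof}
We use the following facts from \cite[Chapter V]{Bha}. The function $g(y)=y^{1/q}$ is operator concave for $q\ge1$ and operator convex for $1/2\le q\le1$. For an isometry $W$ and $R\ge0$ we have $g(W^*RW)\ge W^*g(R)W$ in the first case, and the reverse in the second.

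By continuity we may assume that $Q$ is invertible and $z\ne0$. Let $(e_i)$ be an orthonormal eigenbasis of $Q[z]$, with eigenvalues $\lambda_i>0$. Put
\[
Q_i=(I\otimes e_i)^*Q(I\otimes e_i),\qquad R_i=(I\otimes e_i)^*Q^q(I\otimes e_i).
\]
Then $z^*Q_iz=\lambda_i$ and $\tau_2(Q^q)=\frac1m\sum_iR_i$. Let $\lambda=\|Q[z]\|_q$. The weights $\pi_i=\lambda_i^q/(m\lambda^q)$ sum to one. For $q\ge1$,
\[
T_q(Q)=g\Big(\sum_i\pi_i\frac{R_i}{m\pi_i}\Big)\ge\sum_i\pi_i\frac{\lambda}{\lambda_i}g(R_i)\ge\sum_i\pi_i\frac\lambda{\lambda_i}Q_i .
\]
Evaluating at $z$ gives $z^*T_q(Q)z\ge\lambda$. For $1/2\le q\le1$ both inequalities are reversed.
\end{proof}

Below, $\min(T,w)$ is defined by the functional calculus.

\begin{lemma}[The Jensen Gap Controls the Variance]\label{lem:gap}
Let $w\ge e$, $0<\theta\le\min(1/2,1/\log w)$ and $T\ge0$. Suppose that $\|T\|_{1+\theta}\le1$ or that $\|T\|_{1-\theta}=1$. Then
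\[
\tau\big(\min(T,w)^2\big)\le e^8+\frac{6w}{\theta\log w}\,|1-\tau(T)| .
\]
\end{lemma}

\begin{proof}
Let $q=1\pm\theta$ according to the case, and let $g(y)=\pm\big((y^q-1)/q-(y-1)\big)$. Then $g\ge0$ on $[0,\infty)$ and $\tau(g(T))\le|1-\tau(T)|$. Suppose that $m=\min(y,w)\ge e^4$. As $\theta\log m\le1$, we have $|y^{\pm\theta}-1|\ge\frac12\theta\log m$. Therefore
\[
qg(y)=y|y^{\pm\theta}-1|-\theta y+\theta\ge\tfrac14\theta y\log m .
\]
Since $q\le3/2$ and $m/\log m\le w/\log w$, we obtain $m^2\le ym\le6wg(y)/(\theta\log w)$. If $m<e^4$, then $m^2\le e^8$. Average over the eigenvalues $y$ of $T$.
\end{proof}

\section{Martingale Analysis of Schatten Norms}

In this section $X$ is of class $(\alpha,K)$ and $f$ is a Euclidean function with parameters $(1,\rho)$. Put $Q=A^*A$ and $\mu=\tau(Q)=\rho^2/n^d$. Since $0\le Q\le I$,
\begin{equation}\label{eq:init}
\|Q\|_q\le\mu^{1/q}\quad(q\ge1),\qquad\|Q\|_q\ge\mu^{1/q}\quad(q\le1).
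\end{equation}

\begin{proposition}[Small Deviations]\label{prop:small}
For $0<\varepsilon\le1/2$,
\[
\PP\big(|f(X)^2-\rho^2|\ge\varepsilon\rho^2\big)\le Ce^{-cE},\qquad E=\min\big(\varepsilon^2n/d,\ \varepsilon^2n\mu,\ (\varepsilon n\mu)^\beta\big).
\]
\end{proposition}

\begin{proof}
Let $p=c_1E$, with $c_1$ a small constant. We may assume $p\ge2$. Put $w=4/\mu$ and $\theta=\varepsilon/(8\log w)$. Define $Q_0=Q$, $Q_k=Q_{k-1}[\xi_k]$ and
\[
N_k^\pm=\|Q_k\|_{1\pm\theta},\qquad G_k^\pm=2\pm\frac{N^\pm_k-\mu}{\varepsilon\mu},\qquad U_k=\prod_{i\le k}|\xi_i|^2 .
\]
Then $\|Q_k\|_{op}\le U_k$, $N_k^-\le\tau(Q_k)\le N_k^+$ and $N_d^\pm=f(X)^2/n^d$. By \eqref{eq:init}, $N_0^+\le\mu^{1-\theta}\le\mu e^{\varepsilon/8}$ and $N_0^-\ge\mu^{1+2\theta}\ge\mu e^{-\varepsilon/4}$. Hence $G_0^\pm\le5/2$.

Let $k_*$ be the first $k$ at which $G_k^+\ge3$, $G_k^-\ge3$ or $U_k\ge2$, and let $k_*=d$ if there is no such $k$. On the event to be estimated, one of these three inequalities holds at $k_*$.

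Condition on $\cF_{k-1}$ and suppose that $k\le k_*$. Then
\[
(1-\varepsilon)\mu\le N_{k-1}^-\le N_{k-1}^+\le(1+\varepsilon)\mu,\qquad 1\le G_{k-1}^\pm\le3,\qquad\|Q_{k-1}\|_{op}\le2 .
\]
Fix a sign and write $N=N_{k-1}^\pm$, $G=G_{k-1}^\pm$ and $T=T_{1\pm\theta}(Q_{k-1})$. For the upper sign, Lemma~\ref{lem:contr} gives $\tau(Q_k)\le N_k^+\le\xi_k^*T\xi_k$. Taking expectations and using \eqref{eq:basic}, we get $\tau(Q_{k-1})\le\tau(T)\le N$. For the lower sign all these inequalities are reversed. In both cases $D=|N-\tau(T)|/(\varepsilon\mu)$ is at most $2$, and
\[
G_k^\pm\le G\Big(1-\frac DG+\xi_k^*S\xi_k-\tau(S)\Big),\qquad S=\pm\frac T{\varepsilon\mu G}.
\]
Since $\|T/N\|_{op}\le w$, Lemma~\ref{lem:gap} applied to $T/N$ gives $\tau(T^2)\le e^8N^2+192DN$. Thus
\[
b(S)\le\frac2{\varepsilon n\mu},\qquad v(S)\le\frac C{\varepsilon^2n}+\frac{CD}{\varepsilon^2n\mu}\le\frac{Cc_1}p\Big(\frac1d+D\Big).
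\]
If $c_1$ is small enough, Lemma~\ref{lem:step} applies and yields
\[
\E\big[(G_k^\pm)_+^p\mid\cF_{k-1}\big]\le G^p\exp\big(-pD/12+Cc_1p(D+1/d)\big)\le G^pe^{p/(10d)} .
\]
The same lemma with $S=I$ and $\delta=0$ gives $\E|\xi_k|^{2p}\le e^{p/(10d)}$. Iterating these bounds for the stopped processes,
\[
\E(G_{k_*}^\pm)_+^p\le(5/2)^pe^{p/10},\qquad\E U_{k_*}^p\le e^{p/10}.
\]
By Markov's inequality the probability is at most $3(\frac56e^{1/10})^p$, and $\frac56e^{1/10}<1$.
\end{proof}

\begin{remark}
This argument needs $p^{1/\beta}$ to be small compared with $n\mu$. It says nothing about large deviations, or about operators of stable rank below $n^{d-1}$. The next proposition covers these cases.
\end{remark}

\begin{proposition}[Moments by Adaptive Damping]\label{prop:mom}
There are constants $C_1\ge C_2\ge1$ with the following property. Let $p\ge2$ and suppose that $B=C_1p^{1/\beta}\le n/e^2$. Then for every $j\in\{0,\dots,d-1\}$,
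\[
\|f(X)^2\|_{L^p}\le16\,e^{C_2pd/n}\max\big(B^j\rho^2,\ B^{j+1}n^{d-j-1}\big).
\]
\end{proposition}

\begin{proof}
Set
\[
w=\frac nB,\qquad\theta=\frac1{\log w},\qquad q=1+\theta,\qquad\eta=1-\frac1q,\qquad\gamma=\frac{n^\eta}B .
\]
Then $\theta\le1/2$, $\eta\le1/3$ and $w^\eta\le e$. So $\gamma=w^\eta B^{\eta-1}\le eB^{-2/3}\le1/2$, provided that $C_1\ge13$. For every $n\times n$ matrix $T\ge0$,
\begin{equation}\label{eq:gamma}
\gamma\|T\|_{op}\le\gamma n^{1/q}\|T\|_q=w\|T\|_q .
\end{equation}

\emph{Step 1: the damped process.} Let $\zeta$ range over the $(d+1)$-th roots of unity, and let $\avg$ denote the average over $\zeta$. We construct matrices $Q_k(\zeta)\ge0$ and numbers $U_k\ge0$, and put
\[
N_k=\avg\|Q_k(\zeta)\|_q,\qquad\Psi_k=N_k+U_k .
\]
Start with $Q_0(\zeta)=Q$ and $U_0=\gamma^jw^{-j-1}$. At step $k$ let $T(\zeta)=T_q(Q_{k-1}(\zeta))$ and $\bar T=\avg T(\zeta)$. Let $\Pi_k$ be the spectral projection of $\bar T$ for the interval $(2w\Psi_{k-1},\infty)$, and let $\Pi_k^\perp=I-\Pi_k$. This projection is $\cF_{k-1}$-measurable and does not depend on $\zeta$. Define
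\begin{gather*}
D_k(\zeta)=\Pi_k^\perp+\sqrt\gamma\,\zeta\,\Pi_k,\qquad Q_k(\zeta)=Q_{k-1}(\zeta)[D_k(\zeta)\xi_k],\\
U_k=U_{k-1}\,\xi_k^*(I+w\Pi_k)\xi_k .
\end{gather*}

\emph{Step 2: one factor.} We claim that
\begin{equation}\label{eq:onestep}
\E[\Psi_k^p\mid\cF_{k-1}]\le e^{C_2p^2/n}\,\Psi_{k-1}^p .
\end{equation}
If $\Psi_{k-1}=0$, then $\Psi_k=0$. Otherwise we may assume by homogeneity that $\Psi_{k-1}=1$. Write $U=U_{k-1}\le1$ and $\Pi=\Pi_k$. Lemma~\ref{lem:contr} gives $\Psi_k\le\xi_k^*S\xi_k$, where
\[
S=\avg\big(D_k(\zeta)^*T(\zeta)D_k(\zeta)\big)+U(I+w\Pi)\ge0.
\]
We compare $S$ with $R=\bar T+UI$. By \eqref{eq:basic} and the triangle inequality, $\|\bar T\|_q\le N_{k-1}\le1$ and $\|R\|_q\le1$. Since $\bar T\Pi\ge2w\Pi$ and $\gamma\le1/2$,
\[
\tau(S)=\tau(R)-(1-\gamma)\tau(\bar T\Pi)+wU\tau(\Pi)\le\tau(R)\le1 .
\]
Thus $\delta=1-\tau(S)$ satisfies $0\le1-\tau(R)\le\delta\le1$.

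Next, $D_k(\zeta)^*T(\zeta)D_k(\zeta)\le2\Pi^\perp T(\zeta)\Pi^\perp+2\gamma\Pi T(\zeta)\Pi$. Averaging and using \eqref{eq:gamma} for $\bar T$, we find
\[
S\le2\bar T\Pi^\perp+3w\Pi+UI\le5\min(R,w).
\]
The last inequality is checked on each eigenspace of $\bar T$, using $\bar T\Pi^\perp\le2wI$ and $U\le w$. Recall that $0\le S\le S'$ implies $\tau(S^2)\le\tau(S'^2)$. Lemma~\ref{lem:gap} applied to $R$ now gives
\[
b(S)\le\frac5B,\qquad v(S)\le\frac{25e^8}n+\frac{150\,\delta}B .
\]
Take $C_2=\max(1,25e^8C_0)$ and $C_1=\max(13,5/c_0,C_2)$. Then $B\ge600C_0p$, so that $150C_0p^2\delta/B\le p\delta/4$. Lemma~\ref{lem:step} proves \eqref{eq:onestep}. By iteration,
\begin{equation}\label{eq:Psi}
\|\Psi_d\|_{L^p}\le e^{C_2pd/n}\Psi_0 .
\end{equation}

\emph{Step 3: removing the damping.} This step is pointwise. Define tensors $Z_0,\dots,Z_d$ by the polynomial identity
\[
\bigotimes_{k=1}^d\big(\Pi_k^\perp\xi_k+z\,\Pi_k\xi_k\big)=\sum_{l=0}^dz^lZ_l,\qquad z\in\CC .
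\]
Then $\sum_lZ_l=X/n^{d/2}$. The $2^d$ simple tensors in the expansion of the product are mutually orthogonal. Hence so are the $Z_l$, and
\[
U_d=U_0\prod_k\big(|\Pi_k^\perp\xi_k|^2+(1+w)|\Pi_k\xi_k|^2\big)=U_0\sum_l(1+w)^l|Z_l|^2 .
\]
Taking $z=\sqrt\gamma\,\zeta$ and averaging over $\zeta$ gives
\[
N_d=\avg\Big|\sum_l\gamma^{l/2}\zeta^lQ^{1/2}Z_l\Big|^2=\sum_l\gamma^l|Q^{1/2}Z_l|^2 .
\]
We use the Cauchy--Schwarz inequality and $\sum_{l\le j}\gamma^{-l}\le2\gamma^{-j}$ for the terms with $l\le j$, and $Q\le I$ for the others:
\[
\frac{f(X)^2}{n^d}\le2\Big|\sum_{l\le j}Q^{1/2}Z_l\Big|^2+2\sum_{l>j}|Z_l|^2\le4\gamma^{-j}N_d+2w^{-j-1}\frac{U_d}{U_0}\le4\gamma^{-j}\Psi_d .
\]
Finally, by \eqref{eq:init},
\begin{align*}
\gamma^{-j}\Psi_0&\le\gamma^{-j}\mu^{1-\eta}+w^{-j-1}=w^\eta(B^j\mu)^{1-\eta}(w^{-j-1})^\eta+w^{-j-1}\\
&\le(e+1)\max(B^j\mu,w^{-j-1}).
\end{align*}
Together with \eqref{eq:Psi}, this proves the proposition.
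\end{proof}

\begin{remark}
In the remaining range of $p$ it suffices to use $f(X)\le\prod_k|x_k|$. By \eqref{eq:norm}, there is a constant $C_3\ge e^2$ such that
\begin{equation}\label{eq:large}
\|f(X)^2\|_{L^p}\le(C_3B)^d\qquad\text{if }p\ge2\text{ and }B=C_1p^{1/\beta}>n/e^2 .
\end{equation}
\end{remark}

\section{The Main Theorem}

We now combine the two propositions and show that the result cannot be improved.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,2]$, $n,d\ge1$ and $0<L\le\rho\le Ln^{d/2}$. Define $\cI$ by \eqref{eq:profile} and \eqref{eq:rate}.
\begin{enumerate}
\item[(i)] For every tensor $X$ of class $(\alpha,K)$, every Euclidean function $f$ with parameters $(L,\rho)$ and every $t\ge0$,
\[
\PP\big(|f(X)-(\E f(X)^2)^{1/2}|\ge t\big)\le2\exp(-c\,\cI(t)),
\]
where $c>0$ depends only on $\alpha$ and $K$.
\item[(ii)] There is a Euclidean function $f$ with parameters $(L,\rho)$ such that, if all coordinates of the factors have law $\nu_\alpha$, then for every $t\ge0$,
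\[
\PP(f(X)\ge\rho+t)\ge\exp\big(-C(1+V+\cI(t))\big),\qquad V=\sum_k1/r_k .
\]
For each $t$, the term $V$ can be omitted after replacing suitable factors by vectors of independent random signs. Here $C$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
By scaling let $L=1$, so that $r=\rho^2$, and let $t>0$. It is enough to prove a bound $Ce^{-c\cI(t)}$, since the prefactor can then be reduced to $2$ by decreasing $c$.

Suppose first that $\ell<6$. Then $\varepsilon=t/(40\rho)\le1/2$, and $|f(X)-\rho|\ge t$ implies $|f(X)^2-\rho^2|\ge\varepsilon\rho^2$. Testing $\Phi$ with $(e^\ell-1,0,\dots,0)$ and with $y_k=e^{\ell/d}-1$ gives
\[
\Phi(\ell)\le C\min\big(\varepsilon^2r_1,\ (\varepsilon r_1)^\beta,\ \varepsilon^2n/d\big).
\]
Since $r_1=\max(1,n\mu)$, we have $\cI(t)\le C(1+E)$, with $E$ as in Proposition~\ref{prop:small}. That proposition gives the claim.

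Now let $\ell\ge6$. Then $t>\rho$, so the event is $\{f(X)^2\ge e^\ell\rho^2\}$. Choose $j\in\{0,\dots,d-1\}$ with $n^{d-j-1}\le r\le n^{d-j}$. Then $r_k=1$ for $k\le j$, $r_{j+1}=r/n^{d-j-1}$, and $r_k=n$ for $k>j+1$. For $B\le n/e^2$, Proposition~\ref{prop:mom} therefore reads
\[
\|f(X)^2\|_{L^p}\le16\rho^2\prod_{k=1}^de^{C_2p/n}\max(1,B/r_k).
\]
Let $u=C_4p$, where $C_4=\max(C_2,(C_1C_3)^\beta)$. If $u\le r_k^\beta$, then $B\le r_k$ and the $k$-th factor is at most $e^{u/r_k}$. Otherwise it is at most $eu^{1/\beta}/r_k$, because $C_2p\le B\le n$. Thus
\[
\|f(X)^2\|_{L^p}\le\rho^2e^{3+H(u)} .
\]
This also holds when $B>n/e^2$, by \eqref{eq:large}, since then $u^{1/\beta}\ge C_3B>n$ and $\prod_kr_k=\rho^2$.

By Markov's inequality, the probability is at most $\exp(-u(\ell-3-H(u))/C_4)$ for every $u\ge2C_4$. It is also at most $e^{-\ell}$, and $u(\ell-3-H(u))\le2C_4\ell$ for $u<2C_4$. Lemma~\ref{lem:dual} now bounds it by $\exp(-c\max(\ell,\Phi(\ell)))$.
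\end{proof}

\begin{proof}[Proof of (ii)]
Let $m_k=\lceil r_k\rceil\le\min(n,2r_k)$, and let $P_k$ be the projection onto the first $m_k$ coordinates of $\R^n$. The operator $A=L\bigotimes_k\sqrt{r_k/m_k}\,P_k$ has $\|A\|_{op}\le L$ and $\|A\|_{HS}=\rho$, and
\[
f(X)^2=\rho^2\prod_kW_k,\qquad W_k=\frac1{m_k}\sum_{i\le m_k}x_{k,i}^2 .
\]
Let the factors indexed by a set $\cN$ have coordinates of law $\nu_\alpha$. Let the others consist of random signs, so that $W_k=1$ for them. Put $V_{\cN}=\sum_{k\in\cN}1/r_k$. We claim that for all $y_k\ge0$,
\begin{equation}\label{eq:low}
\PP\Big(\prod_{k\in\cN}W_k\ge\prod_{k\in\cN}(1+y_k)\Big)\ge\exp\Big(-C\Big(1+V_{\cN}+\sum_{k\in\cN}\varphi_k(y_k)\Big)\Big).
\end{equation}

Let $k\in\cN$ be heavy. Then $(r_ky_k)^2\ge r_ky_k^2>(r_ky_k)^\beta$, which gives $r_ky_k>1$ and then $r_ky_k>\sqrt{r_k}$. By Chebyshev's inequality, $\sum_{2\le i\le m_k}x_{k,i}^2\ge m_k-C\sqrt{m_k}$ with probability at least $1/2$. Using \eqref{eq:nutail} and $\varphi_k(y_k)>1$, we obtain
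\[
\PP(W_k\ge1+y_k)\ge\tfrac12\PP(x_{k,1}^2\ge Cr_ky_k)\ge e^{-C\varphi_k(y_k)} .
\]

The light indices of $\cN$, if there are any, are treated together by the classical change of measure. In this paragraph sums run over these indices, and $V'=\sum1/r_k$. Note that $y_k\le1$ for them. For $y>0$,
\[
\log^2y+|\log y-(y-1)|\le C(y-1)^2(1+y^{-1/8}).
\]
We have $\E(W_k-1)^4\le C/r_k^2$, and $\E W_k^{-1/4}\le\E|x_{k,1}|^{-1/2}\le C$ by convexity. The Cauchy--Schwarz inequality gives $\E\log^2W_k+|\E\log W_k|\le C/r_k$. Let $\widetilde\PP$ be the law obtained by multiplying $x_{k,1},\dots,x_{k,m_k}$ by $e^{\lambda_k/2}$, where
\[
\lambda_k=y_k+C_5\big(1+1/\sqrt{V'}\big)/r_k\le1+2C_5 .
\]
This shifts $\sum\log W_k$ by $\sum y_k+C_5(V'+\sqrt{V'})$. If $C_5$ is large, Chebyshev's inequality shows that the event $F=\{\sum\log W_k\ge\sum y_k\}$ has $\widetilde\PP(F)\ge1/2$. The relative entropy of $\widetilde\PP$ with respect to $\PP$ is
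\[
\mathcal D=\sum\frac{m_k}\alpha\big(e^{\beta\lambda_k}-1-\beta\lambda_k\big)\le C\sum r_k\lambda_k^2\le C\Big(1+V'+\sum r_ky_k^2\Big).
\]
The standard inequality $\widetilde\PP(F)\log(1/\PP(F))\le\mathcal D+\log2$ gives $\PP(F)\ge\frac14e^{-2\mathcal D}$. Since $y_k\ge\log(1+y_k)$ and the factors are independent, \eqref{eq:low} follows.

For the first assertion take $\cN=\{1,\dots,d\}$ and a minimizer in the definition of $\Phi(\ell)$. This also proves the second assertion if $V\le\ell+1$. If $V>\ell+1$, choose $\cN$ with $\ell\le V_{\cN}\le\ell+1$ and take $y_k=e^{1/r_k}-1\le2/r_k$. Then $\prod_{\cN}(1+y_k)\ge e^\ell$ and $\sum_{\cN}\varphi_k(y_k)\le4V_{\cN}$, so the probability is at least $e^{-C(1+\ell)}$.
\end{proof}

\begin{remark}
Up to constants in the exponent, the worst operator of a given stable rank is a tensor product of coordinate projections. As many of them as possible have rank one.
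\end{remark}

\begin{corollary}\label{cor:lip}
Under the assumptions of Theorem~\ref{thm:main}(i), for all $s\ge0$,
\[
\PP\big(|f(X)-\rho|\ge sLn^{d/2}\big)\le2\exp(-c\cJ(s)),
\]
with $\cJ$ as in \eqref{eq:J}. If $K\ge K_\alpha$, then for all $n,d,L,s$ there are $\rho$, $f$ and $X$ for which the probability is at least $\exp(-C(1+\cJ(s)))$.
\end{corollary}

\begin{proof}
Let $t=sLn^{d/2}$. We first show that $\cI(t)\ge c\cJ(s)$. Let $(y_k)$ be a minimizer for $\Phi=\Phi(\ell)$. Put $a_k=r_k/n\le1$, $z_k=a_ky_k$ and $\mu=\prod_ka_k$. The constraint becomes $\prod_k(a_k+z_k)\ge(\sqrt\mu+s)^2$. We use repeatedly that
\begin{equation}\label{eq:prod}
\prod(a_k+z_k)-\prod a_k\le\prod(1+z_k)-1\qquad(0\le a_k\le1,\ z_k\ge0).
\end{equation}

Let $s\le1$. For light $k$ we have $\sqrt{a_k+z_k}\le\sqrt{a_k}+\sqrt{\varphi_k(y_k)/n}$, and the last terms sum to at most $Y=\sqrt{d\Phi/n}$. For heavy $k$ we have $z_k=\varphi_k(y_k)^{1/\beta}/n$, and these sum to at most $Z=\Phi^{1/\beta}/n$. Apply \eqref{eq:prod} within each group, and then to the product of the two groups. This gives
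\[
1+s\le e^Y\big(1+\sqrt{e^Z-1}\big).
\]
Hence $Y\ge cs$ or $Z\ge cs^2$, that is, $\Phi\ge c\cJ(s)$.

Let $s>1$. Then $\ell\ge\log(2s)$, and \eqref{eq:prod} gives $\prod_k(1+z_k)\ge1+s^2\ge2s$. With $\lambda_k=\log(1+z_k)$,
\[
\varphi_k(y_k)\ge\min\big(nz_k^2,(nz_k)^\beta\big)\ge\min\big(n\lambda_k^2,\beta n^\beta\lambda_k\big).
\]
Split the indices according to which term attains the last minimum. One group carries at least half of $\sum_k\lambda_k$, so
\[
\Phi\ge c\min\big(n\log^2(2s)/d,\ n^\beta\log(2s)\big).
\]
This settles $s\le e^d$, and it gives $\Phi\ge cdn^\beta$ for $s>e^d$. Moreover $\min(nz^2,(nz)^\beta)\ge n^\beta((1+z)^\beta-2)$ for $z\ge0$, so the AM--GM inequality gives $\Phi\ge dn^\beta(s^{\alpha/d}-2)$. The last two bounds settle $s>e^d$.

For the converse, by Theorem~\ref{thm:main}(ii) it suffices to find $\rho$ with $\cI(t)\le C(1+\cJ(s))$. The choice $\rho=Ln^{(d-1)/2}$ has $r_1=1$. Using only $y_1$ gives $\cI(t)\le C(1+(ns^2)^\beta)$. The choice $\rho=Ln^{d/2}$ has all $r_k=n$ and $\ell=2\log(1+s)$. Let $i$ of the $y_k$ equal $e^{\ell/i}-1$, and let the others vanish. With $i=d$ we get $\Phi\le Cn\ell^2/d$ for $s\le e^d$, and $\ell+\Phi\le Cdn^\beta s^{\alpha/d}$ for $s>e^d$. With $i=\min(d,\lceil\ell\rceil)$ we get $\Phi\le Cn^\beta\ell$ for $1<s\le e^d$. These bounds cover all the terms of \eqref{eq:J}.
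\end{proof}

\begin{remark}
For $s\le1$ the corollary implies \eqref{eq:zhao} in every degree. For $s>1$ and $d\le n^{1-\alpha/2}$, it gives a bound of at most $2\exp(-cn^{\alpha/2})$, which lies below the estimate $2d\exp(-cn^{\alpha/2})$ of the exceptional term. Some restriction on $d$ is necessary in \eqref{eq:zhao} if that estimate is used. Indeed, for $d=s=n$ the probability can be as large as $\exp(-C\log^2n)$.
\end{remark}

Proposition~\ref{prop:mom} also determines the worst-case moments when the whole spectrum is prescribed.

\begin{theorem}\label{thm:spec}
Let $\alpha\in(0,2]$, $n,d\ge1$ and $\sigma_1\ge\dots\ge\sigma_{n^d}\ge0$, and define $M$ by \eqref{eq:M}. If $X$ is of class $(\alpha,K)$ and $A$ has singular values $(\sigma_i)$, then $f(X)=\|AX\|_{\mathcal H}$ satisfies
\[
\|f(X)^2\|_{L^p}\le16\,M(Cp),\qquad p\ge2 .
\]
If the coordinates have law $\nu_\alpha$ and $A$ is diagonal, with the entries $\sigma_i$ in lexicographic order, then $\|f(X)^2\|_{L^p}\ge\frac12M(cp)$ for all $p\ge2$. The constants depend only on $\alpha$ and $K$.
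\end{theorem}

\begin{proof}
Write $A^*A=\sum_m(\sigma_m^2-\sigma_{m+1}^2)P_m$, where $P_m$ is an orthogonal projection of rank $m$ and $\sigma_{n^d+1}=0$. Likewise $\Lambda_k=\sum_m(\sigma_m^2-\sigma_{m+1}^2)\min(m,n^{d-k})$. By the triangle inequality in $L^p$, it suffices to prove the upper bound when $A$ is a projection of rank $m\ge1$.

If $B>n/e^2$, use \eqref{eq:large} and $\Lambda_d=1$. Otherwise choose $j\in\{0,\dots,d-1\}$ with $n^{d-j-1}\le m\le n^{d-j}$. Then $\Lambda_j=m$ and $\Lambda_{j+1}=n^{d-j-1}$. As $C_2p/n\le1$, Proposition~\ref{prop:mom} gives
\[
\|f(X)^2\|_{L^p}\le16e^{C_2pd/n}\max_kB^k\Lambda_k\le16\max_k\,(eB)^k(1+2C_2p/n)^{d-k}\Lambda_k\le16M(Cp).
\]

For the lower bound fix $k$. The first $n^{d-k}$ multi-indices are those that begin with $k$ ones. Hence
\[
f(X)^2\ge x_{1,1}^2\cdots x_{k,1}^2\,F(x_{k+1},\dots,x_d),
\]
where $F\ge0$ is homogeneous of degree two in each argument and $\E F=\Lambda_k$. By \eqref{eq:nutail}, $\|x_{1,1}^2\|_{L^p}\ge(cp)^{1/\beta}$. The density of a factor $x$ depends only on $R=(\sum_i|x_i|^\alpha)^{1/\alpha}$, so $R$ is independent of $x/R$. Pulling out the radial parts and applying Jensen's inequality to the rest, we get
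\[
\|F\|_{L^p}\ge\kappa^{d-k}\Lambda_k,\qquad\kappa=\|R^2\|_{L^p}/\E R^2 .
\]

We show that $\kappa\ge1+cp/n$. The function $g(p)=\log\E R^{2p}$ equals $\log\Gamma((n+2p)/\alpha)$ plus an affine function, and $g(0)=0$. Since $(\log\Gamma)''(y)\ge1/y$, we have $g''(p)\ge2/(n+2p)$. Thus
\[
\Big(\frac{g(p)}p\Big)'=\frac1{p^2}\int_0^pug''(u)\,du\ge\frac1{n+2p},\qquad\text{and so}\qquad\kappa^2\ge\frac{n+2p}{n+2}\ge1+\frac p{3n}.
\]
Also $R\ge|x_1|$ and $\E R^2\le n^{1/\beta}$, so $\kappa\ge(cp/n)^{1/\beta}$. The first estimate handles bounded $p/n$, and the second handles large $p/n$.

It follows that, for a suitable $c$, the norm $\|f(X)^2\|_{L^p}$ dominates every term of $M(2cp)$. The $k$-th term of $M(cp)$ is at most $2^{-k}$ times the $k$-th term of $M(2cp)$. Summing over $k$ finishes the proof.
\end{proof}

\section{Conclusion}

\subsection{Summary of contributions}
For sub-Weibull tensors of any index $\alpha\in(0,2]$, Theorem~\ref{thm:main} identifies the worst-case tail exponent of a Euclidean function in terms of $n$, $d$, $L$, $\rho$ and $t$. Corollary~\ref{cor:lip} does so when only the Lipschitz constant is known, and Theorem~\ref{thm:spec} treats the moments for a prescribed spectrum. The lower bounds apply when $K\ge K_\alpha$. No constant depends on the dimension or the degree.

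\subsection{Future directions}
We have not tracked the dependence on $K$. Our lower bounds come from upward deviations, and the probability of a downward deviation alone may be much smaller. Finally, it would be interesting to have estimates that are sharp for each individual operator and still uniform in $d$.

\begin{thebibliography}{99}

\bibitem{BKW} S. Bamberger, F. Krahmer and R. Ward, \emph{The Hanson--Wright inequality for random tensors}, Sampl. Theory Signal Process. Data Anal. 20 (2022), article 14; arXiv:2106.13345.

\bibitem{Bha} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{CL} E. A. Carlen and E. H. Lieb, \emph{A Minkowski type trace inequality and strong subadditivity of quantum entropy}, arXiv:math/0701352.

\bibitem{DW} G. Dai and K. Wang, \emph{Sparsity-adaptive concentration inequalities for random polynomials}, arXiv:2606.24090, 2026.

\bibitem{DJKR} I. Devetak, M. Junge, C. King and M. B. Ruskai, \emph{Multiplicativity of completely bounded $p$-norms implies a new additivity result}, arXiv:quant-ph/0506196.

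\bibitem{GSS} F. G\"otze, H. Sambale and A. Sinulis, \emph{Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables}, Electron. J. Probab. 26 (2021); arXiv:1903.05964.

\bibitem{Hu} X. Hu, \emph{Sharp convex concentration for symmetric random tensors with subgaussian coordinates}, arXiv:2608.19832, 2026.

\bibitem{King} C. King, \emph{Maximal $p$-norms of entanglement breaking channels}, arXiv:quant-ph/0212057.

\bibitem{KL} K. Kolesko and R. Lata{\l}a, \emph{Moment estimates for chaoses generated by symmetric random variables with logarithmically convex tails}, Statist. Probab. Lett. 107 (2015), 210--214.

\bibitem{Lat} R. Lata{\l}a, \emph{Estimates of moments and tails of Gaussian chaoses}, Ann. Probab. 34 (2006), 2315--2331.

\bibitem{Mel} R. Meller, \emph{Moment estimates for chaoses with regular moment growth}, arXiv:2610.05829, 2026.

\bibitem{RV} M. Rudelson and R. Vershynin, \emph{Hanson--Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab. 18 (2013); arXiv:1306.2872.

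\bibitem{Sam} H. Sambale, \emph{Some notes on concentration for $\alpha$-subexponential random variables}, in High Dimensional Probability IX, Birkh\"auser, 2023; arXiv:2002.10761.

\bibitem{Ver} R. Vershynin, \emph{Concentration inequalities for random tensors}, Bernoulli 26 (2020), 3139--3162.

\bibitem{Zhao} Y. Zhao, \emph{Concentration inequalities for sub-Weibull random tensors}, arXiv:2509.03439, 2025.

\end{thebibliography}

\end{document}
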